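# Black-Box Watermarks at Every Block Length: Exponential ROC-AUC Bounds and a Local-Entropy Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box watermark draws $m$ blocks of $k$ tokens from a language model and uses a secret key to choose one. Bahri and Wieting bounded the ROC-AUC of such a scheme in terms of entropy, for $k=1$ and unedited text. Their error bound has the form $1/(1+x)$, with $x$ proportional to the text length. We give an exactly distortion-free scheme whose error is at most $2^{-x}$ for every $k$, with no restriction on the $n$-grams that the samples share. We then show that detection after editing is governed by the entropy at the scale of the edits. For every model, a recursive version of the scheme turns almost all of this local entropy into evidence. For a single response, or for independent blocks, a converse shows that no distortion-free scheme choosing among $m$ samples obtains more, up to a constant factor in the scale.

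## 1 Introduction

A user who can only sample from a language model can still watermark it by choosing among samples. Bahri and Wieting (2026), henceforth BW, do this one block at a time. For $k=1$ and $T$ independent tokens, their Theorem 4.2 states that

$$
1-\mathrm{AUC}\le \frac1{1+3T\lambda^2\alpha^2},\qquad \lambda=\frac1{\log m}\Big(\frac m{m+1}-\frac12\Big),\tag{1}
$$

where $\alpha$ is the expected Shannon entropy of the empirical distribution of the $m$ samples.

Taking $k=1$ costs $m$ calls per token, so an API user will want long blocks. Long blocks share $n$-grams, and BW's only power guarantee for them assumes that they do not. One can apply (1) by hashing each block as a single token, but then one edit erases the signal of the whole block.

We improve (1) in three ways.

1. **Every block length, with exponential decay.** With $n$-gram hashing we obtain $1-\mathrm{AUC}\le 2^{-3(T/k)\lambda^2\alpha^2}$ (Theorem 4.2). A new selection rule is needed: BW's flat scheme can have AUC tending to $1/2$ on a model where ours has AUC tending to $1$.
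2. **Edited text.** Let $H_\sigma$ be the surprisal of the output when blocks within distance $\sigma$ count as equal, capped at $\log m$ per block. After any key-independent edit of size $\varepsilon$ per block, our $p$-value satisfies $\log(1/p)\ge(1-\eta)H_{C\varepsilon}-O_\eta(T/k)$ with high probability (Theorem 4.4). Here $\eta>0$ is arbitrary and $C$ depends only on $\eta$.
3. **A converse.** For a single block, for independent blocks, or for unedited text, no scheme can guarantee more than $H_\varepsilon+O(T/k)$, even if its encoder and detector know the model (Theorem 4.5).

## 2 Related Work

Distortion-free watermarks with white-box access are due to Aaronson (2023), Kuditipudi et al. (2024) and Christ et al. (2024). The last of these states its guarantees in terms of the surprisal of the generated text, as we do. Huang et al. (2023) find the optimal error trade-off when sampling is unrestricted. Lattimore (2026) proves nearly matching bounds for token-level Gumbel watermarking at low entropy, a regime we do not try to optimize. Li et al. (2026) relate attribution under a given edit channel to that channel's information density.

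Among selection schemes, WaterMax (Giboulot and Furon, 2024) has power formulas for long blocks with and without edits. These assume independent draft scores, and the scheme is not exactly distortion-free. SemStamp (Hou et al., 2023) selects sentences by locality-sensitive hashing, and PMark (Huo et al., 2026) imposes several keyed constraints on each sentence.

The closest work after BW is by Yossef et al. (2026). They map each sample to one locality-sensitive code and apply Gumbel selection to the codes. They bound the power from below by a collision entropy, show exponential error decay over batches whose mean scores are separated, and note that $\mathrm{TPR}\le m\cdot\mathrm{FPR}$ for one output.

## 3 Algorithm

**High-level sketch.** Every sample holds the same number of *tickets*, and samples may hold tickets in common. The key selects a ticket with probability proportional to its number of holders, and one holder wins. Each sample is then equally likely to win, however the samples overlap.

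**Preliminaries.** Logarithms are natural, and $m\ge2$. A text $X=(X_1,\dots,X_B)$ has $B=T/k$ blocks, padded if the model stops early. We write $\mu_b$ for the model's law of block $b$ given the prompt and the earlier blocks.

We model the keyed hash as a random function. For each round $b$ and level $j$, it independently supplies i.i.d. $\mathrm{Exp}(1)$ *clocks* $E_{bjw}$, one per ticket $w$, and any randomness needed by the *ticket map* $A_{bj}$. This map gives each block a set of $s$ tickets. We use two kinds.

- *$n$-gram tickets* ($s=k$). These are the $n$-grams ending at the $k$ positions of the block. They may reach into earlier output, and are shortened at the start of the text. The $i$-th occurrence of an $n$-gram $w$ in the block is the ticket $(w,i)$.
- *Sketch tickets* ($s=1$). Let $d$ be a distance on strings for which some random function $\phi$ satisfies $\mathbb P(\phi(x)\ne\phi(y))=d(x,y)$. The ticket of $x$ is $(\phi_1(x),\dots,\phi_r(x))$, for $r$ independent copies of $\phi$.

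Possible choices of $d$ include normalized Hamming distance (Indyk and Motwani, 1998), Jaccard distance between $n$-gram sets (Broder, 1997), and normalized angle between embeddings (Charikar, 2002). The last two accommodate insertions and deletions.

**Watermark encoding.** In a *contest* among $g$ blocks, let $c(w)$ be the number of contestants holding ticket $w$. Find

$$
w^*=\operatorname*{argmin}_{w:\,c(w)>0}\ E_w/c(w),
$$

and return a uniformly random holder of $w^*$. In round $b$, the *flat* scheme draws $m$ samples from $\mu_b$ and appends the winner of one contest with $g=m$. For $k=1$ this is BW's selection rule, with $u_w=e^{-E_w}$.

**Watermark detection.** Given pieces $Y_1,\dots,Y_B$, compute

$$
W_{bj}=s\min_{w\in A_{bj}(Y_b)}E_{bjw}.
$$

The flat score is $S=-\sum_b\log W_{b1}$. Its $p$-value is the upper tail, at $S$, of a sum of $B$ independent standard Gumbel variables.

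The division into pieces is known when $B=1$, when the pieces are separate responses, or when all edits are substitutions. Theorem 4.3 treats a detector that does not need it.

**Recursive watermarking.** Fix an integer $g\ge8$ and a radius $\sigma\in(0,1]$, and put

$$
\Lambda=\log g,\qquad t=\lfloor(\log m)/\Lambda\rfloor,\qquad r=\lceil2\Lambda/\sigma\rceil .
$$

In each round, place $g^t\le m$ samples at the leaves of a $g$-ary tree. At levels $j=1,\dots,t$, each node runs a contest among its children's winners, using the sketch tickets and clocks indexed by $(b,j)$. Append the winner at the root.

The detector sets $U_{bj}=1-e^{-W_{bj}}$ and reports $p=\min(1,1/\mathcal E)$, where

$$
\mathcal E=\prod_{b=1}^B\ \sum_{J=0}^t2^{-J-1}\prod_{j=1}^J\frac{U_{bj}^{-(1-1/\Lambda)}}{\Lambda}.\tag{2}
$$

**Relation to similar work.** The ingredients have earlier sources. The choice of $w^*$ is the exponential race used in weighted MinHash (Moulton and Jiang, 2018). Gumbel scores were used for detection by Fu et al. (2024), and (2) uses a standard calibrator from $p$-values to e-values (Vovk and Wang, 2021). The tree comes from SynthID (Dathathri et al., 2024) and BW's recursive scheme. A single contest with sketch tickets is the rule of Yossef et al.

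We use these ingredients to overcome two obstacles. Racing on shared $n$-grams avoids BW's deduplication, which can discard the whole signal. Using many short sketches avoids a single code that must both separate $m$ samples and survive editing. Proposition 4.6 exhibits both obstacles.

## 4 Theory

Probabilities include the randomness of the key, and the AUC compares independent watermarked and null scores. Proofs are given in Appendix A.

**Theorem 4.1 (Distortion and false positives).** *For every model and every choice of parameters, the output of either scheme has exactly the model's law. For any text independent of the key, $\mathbb P(p\le\delta)\le\delta$, with equality for the flat detector.*

No assumption about repeated or correlated $n$-grams is needed. The statement concerns one output per key; it does not say that several outputs under the same key are independent.

For the flat scheme, let $\ell_b=\log(m/c(w^*))$ in round $b$. The ticket $w^*$ is distributed as a uniform ticket of a uniform sample, so the law of $\ell_b$ can be computed without watermarking. When $k=1$, $\mathbb E\ell_b$ is the entropy in (1).

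**Theorem 4.2 (ROC-AUC at every block length).** *Use the flat scheme with either ticket map, on unedited text.*

*(a) For every model,*

$$
1-\mathrm{AUC}\le\mathbb P\Big(\sum_{b=1}^B L_b\ge\sum_{b=1}^B\ell_b\Big)\le\frac12,
$$

*where the $L_b$ are i.i.d. standard logistic variables independent of the $\ell_b$. The first inequality is an equality when $s=1$.*

*(b) Suppose $\mathbb E[\ell_b\mid\ell_1,\dots,\ell_{b-1}]\ge\alpha_b$ for constants $\alpha_b\ge0$ with average $\alpha$. Put $\gamma(\theta)=1-\frac{\alpha}{\log m}(1-m^{-\theta})$. Then*

$$
1-\mathrm{AUC}\le\Big(\inf_{0<\theta<1}\frac{\pi\theta}{\sin\pi\theta}\,\gamma(\theta)\Big)^{B}\le2^{-3B\lambda^2\alpha^2}.\tag{3}
$$

The hypothesis of (b) covers BW's independent tokens. Since $\min(1/2,2^{-x})\le1/(1+x)$ for all $x\ge0$, the theorem is at least as strong as (1) for every $T$, $m$ and $\alpha$.

For example, take $m=32$ and $\alpha=\log m$. Choosing $\theta=0.7$ gives error at most $4^{-B}$. Five rounds therefore certify an AUC of $99.9\%$, where (1) needs about 1500. More generally, $\alpha=\log m$ and $\theta=1-1/\log m$ give error at most $(e\log m/m)^B$ for $m\ge3$. By Theorem 4.5, no scheme has error below $m^{-B}/2$.

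Exponential decay does not depend on hashing the round index or on knowing the block boundaries.

**Theorem 4.3 (Detection without alignment).** *Run the flat scheme with $n$-gram tickets and the same clocks $E_w$ in every round. Score a text by $\sum_w\max\{0,-\log(kE_w)\}$, summed over the $T$ tickets of the whole text. Let $\xi$ be the probability that some $n$-gram is sampled in two different rounds. The output is within total variation distance $\xi$ of the model. If the round-indexed scheme satisfies the hypothesis of Theorem 4.2(b), then for $0<\theta<1$,*

$$
1-\mathrm{AUC}\le\xi+\Big(e^{2\theta^2/(1-\theta^2)}\min\{\gamma(\theta/3),\,3^\theta\gamma(\theta)\}\Big)^B .
$$

Whenever $\alpha>0$, the base is below $1$ for small $\theta$. Overlap within a round remains unrestricted.

We turn to edited text. An *$\varepsilon$-editor* sees $X$ and may know the model, but has no access to the key. It returns pieces with $d(X_b,Y_b)\le\varepsilon$ for all $b$. Write $N_\sigma(x)=\{y:d(x,y)\le\sigma\}$, and define the *local surprisal*

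$$
H_\sigma=\sum_{b=1}^Bh_b,\qquad h_b=\min\Big\{\log m,\ \log\frac1{\mu_b(N_\sigma(X_b))}\Big\}.
$$

This extends the entropy in (1). Suppose the ball contains only $X_b$. Given $X$, the number $c$ of samples equal to $X_b$ in the flat scheme is $1+\mathrm{Bin}(m-1,\mu_b(X_b))$. Jensen's inequality, applied to $c$ and to $1/c$, places $\mathbb E[\log(m/c)\mid X]$ between $h_b-\log2$ and $h_b$.

**Theorem 4.4 (Local surprisal is attainable).** *Use the recursive scheme, and put*

$$
\eta=\frac{3+\log\Lambda}{\Lambda}+\frac{5\Lambda\varepsilon}{\sigma}.
$$

*For every model, all $k,m,B$, and every $\varepsilon$-editor,*

$$
\mathbb E\big[p^{1/\Lambda}\mid X,Y\big]\le\exp\big(3B-(1-\eta)H_\sigma/\Lambda\big).\tag{4}
$$

*Consequently $1-\mathrm{AUC}$ is at most the expectation of the right side. Also, for $u\ge0$, with conditional probability at least $1-e^{-u}$,*

$$
\log(1/p)\ge(1-\eta)H_\sigma-(3B+u)\Lambda .
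$$

Taking $\sigma=C\varepsilon\le1$ and $g=\lceil e^{\sqrt C}\rceil$ gives $\eta=O((\log C)/\sqrt C)$. The ratio between the two scales thus does not depend on $m$, $k$, the vocabulary or the model.

For the converse, a *selection scheme* is any keyed procedure that, in each round, draws at most $m$ samples from $\mu_b$ and appends one of them. Its encoder and detector may know the model. Its FPR is measured on model text independent of the key.

**Theorem 4.5 (Local surprisal is a limit).** *Suppose that either*

*(i) each $\mu_b$ does not depend on the earlier blocks, which always holds when $B=1$; or*

*(ii) $\varepsilon=0$, and $d(x,y)=0$ only for $x=y$.*

*Then there is an $\varepsilon$-editor such that, for every selection scheme, every detector and every $h$,*

$$
\mathrm{TPR}\le\mathbb P(H_\varepsilon>h)+2^Be^h\,\mathrm{FPR}.
$$

*Moreover, for every model and unedited text, every selection scheme has $1-\mathrm{AUC}\ge m^{-B}/2$.*

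The law of $H_\sigma$ is the same for all distortion-free schemes, so the last two theorems bound the optimal ROC curve from both sides. Let $\mathrm{TPR}^*(\delta)$ be the best power that a distortion-free selection scheme can guarantee against all $\varepsilon$-editors at FPR $\delta$. For every $\eta\in(0,1)$ there is a $C$ such that, in case (i), for $0<\varepsilon\le1/C$ and $u\ge0$,

$$
\begin{aligned}
\mathrm{TPR}^*(\delta)&\ge\mathbb P\big((1-\eta)H_{C\varepsilon}\ge\log\tfrac1\delta+C(B+u)\big)-e^{-u},\\
\mathrm{TPR}^*(\delta)&\le\mathbb P\big(H_\varepsilon>\log\tfrac1\delta-B-u\big)+e^{-u}.
\end{aligned}
$$

The lower bound is attained without knowledge of the model.

The change of scale can matter only rarely. Since $H_\sigma$ is monotone in $\sigma$ and lies in $[0,B\log m]$, the difference $\mathbb EH_\varepsilon-\mathbb EH_{C\varepsilon}$ exceeds $\eta B\log m$ at fewer than $1/\eta$ of the scales $\varepsilon=C^{-1},C^{-2},\dots$

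Finally, the two closest schemes do not have these guarantees.

**Proposition 4.6 (Separations).**

*(a) Fix $n$ and $B$. Let tokens be i.i.d. uniform on $V$ symbols, with $k=\lfloor\sqrt V\rfloor$ and $m=V^{2n}$. As $V\to\infty$, BW's flat scheme has $\mathrm{AUC}\to1/2$ for every continuous score distribution and every detector. Our flat scheme with $n$-gram tickets has $\mathrm{AUC}\to1$.*

*(b) Let $B=1$, let the block consist of $k\ge8\log m$ uniform bits, and let $d$ be normalized Hamming distance. Let the editor flip exactly $\varepsilon k$ bits, where $\varepsilon>0$ is a small enough constant. At FPR $m^{-1/2}$, as $m\to\infty$, the flat sketch scheme has power tending to $0$ for every choice of $r=r(m)$. The recursive scheme, with suitable fixed $g$ and $\sigma$, has power tending to $1$.*

Part (b) concerns the exact-code detector of Yossef et al., with coordinate hashes. It does not address their boundary-aware detector.

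## 5 Conclusion

The entropy bound for black-box watermarking extends to every block length with exponentially small error. Under edits, the relevant entropy is that of small balls around the output, capped at $\log m$ per block.

Several questions remain. We do not know whether the factor $C$ between the two scales can be removed. The converse under edits does not cover dependent blocks, where a later block can reveal details erased from an earlier one. The constants in Theorem 4.4, unlike those in Theorem 4.2, are too large for practical values of $m$, and we report no experiments.

## A Omitted Proofs

**Lemma A.1.** *Fix $g$ contestants with $s$ tickets each. Each wins with probability $1/g$. Condition on the win of a given contestant, with ticket set $A$, and put*

$$
\zeta=\frac{gE_{w^*}}{c(w^*)},\qquad \tau=s\zeta,\qquad Z_w=\zeta+E_w-\frac{c(w)}g\zeta\quad(w\in A).
$$

*Then the $Z_w$ are i.i.d. $\mathrm{Exp}(1)$, their minimum is $Z_{w^*}=\zeta$, and $E_w\le Z_w$. In particular, $w^*$ is uniform on $A$ and independent of $\tau\sim\mathrm{Exp}(1)$. Given $w^*$, every other clock is stochastically at least $\mathrm{Exp}(1)$.*

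*Proof.* The variables $gE_w/c(w)$ are independent exponentials whose rates $c(w)/g$ sum to $s$. Hence $w^*=w$ with probability $c(w)/(gs)$, independently of $\zeta$, which is exponential with rate $s$. By memorylessness, given $(w^*,\zeta)$, the excesses $E_w-c(w)\zeta/g$ for $w\ne w^*$ are i.i.d. $\mathrm{Exp}(1)$.

A given holder of $w$ wins through $w$ with probability $1/(gs)$. It therefore wins with probability $1/g$. Conditioning on its win makes $w^*$ uniform on $A$ and leaves the laws of $\zeta$ and the excesses unchanged. This is exactly the joint law of the argmin, the minimum and the excesses of $s$ i.i.d. $\mathrm{Exp}(1)$ variables. Finally, $c(w)\le g$ gives $E_w\le Z_w$. ∎

The *transcript* consists of all samples and the position of each round's winner. The *material* of $(b,j)$ consists of that level's ticket map, clocks and coins for choosing holders. Order the pairs $(b,j)$ lexicographically, and regard the flat scheme as the case $t=1$, $g=m$.

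**Lemma A.2.**

*(a) Given the earlier rounds and the current samples, the position of a round's winner is uniform. Given $X$ and these positions, the losing samples are independent, and those of round $b$ have law $\mu_b$.*

*(b) Condition on the transcript and on all material before $(b,j)$. This determines the contestants that the winner of round $b$ meets at level $j$. The map $A_{bj}$ keeps its unconditional law. Given that map as well, the contest has the conditional law described in Lemma A.1.*

*Proof.* Each level uses fresh material. By Lemma A.1, a sample that reaches level $j$ passes it with probability $1/g$, whatever the earlier material and the ticket map are. It therefore wins the round with probability $g^{-t}$. So the transcript has the law obtained by choosing each winner uniformly without a key, which proves (a).

For (b), fix the material up to and including $(b,j)$, and suppose the specified winner has passed level $j$. The probability of the rest of the transcript is $g^{-(t-j)}$ times a quantity that, by (a), depends only on the transcript. By Bayes' rule, conditioning on the transcript affects the material of $(b,j)$ only through the event that this sample wins its level-$j$ contest. That event has probability $1/g$ for every ticket map. ∎

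An editor uses only $X$ and its own randomness, so the conditional statements given $X$ or the transcript remain true when we also condition on $Y$.

*Proof of Theorem 4.1.* By Lemma A.2(a), $X_b$ has law $\mu_b$ given the earlier blocks. The chain rule gives the first claim.

For a text independent of the key, the $W_{bj}$ are i.i.d. $\mathrm{Exp}(1)$. Hence $S$ is a sum of independent standard Gumbel variables, and the flat $p$-value is uniform. The $U_{bj}$ are i.i.d. uniform, and $\mathbb EU_{bj}^{-(1-1/\Lambda)}=\Lambda$. Thus $\mathbb E\mathcal E\le1$, and Markov's inequality applies. ∎

*Proof of Theorem 4.2.* In round $b$,

$$
W_{b1}\le sE_{w^*}=e^{-\ell_b}\tau_b,
$$

with equality if $s=1$. By the two lemmas, the $\tau_b$ are i.i.d. $\mathrm{Exp}(1)$ and independent of $(\ell_b)_b$. Therefore $S\ge\sum_b(\ell_b+G_b)$, where the $G_b=-\log\tau_b$ are independent standard Gumbel variables. The null score is an independent sum $\sum_bG_b'$ of the same kind. Since $G'_b-G_b$ is standard logistic and $\ell_b\ge0$, part (a) follows.

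The logistic moment generating function is $\pi\theta/\sin\pi\theta$. On $[0,\log m]$, convexity gives

$$
e^{-\theta\ell}\le1-\frac{\ell}{\log m}(1-m^{-\theta}).
$$

Successive conditioning and the AM–GM inequality now give

$$
\mathbb Ee^{-\theta\sum_b\ell_b}\le\gamma(\theta)^B.\tag{5}
$$

Chernoff's bound proves the first inequality in (3).

For the second, assume $\alpha>0$. Put $z=\frac12\log m$ and $v=\tanh z=(m-1)/(m+1)$. Then $\lambda=v/(4z)$ and $\lambda\log m=v/2$. Since $z\ge v+v^3/3$,

$$
16\lambda^2\le\frac1{1+2v^2/3}\le1-\tfrac25v^2 .
$$

Choose $\theta=4\lambda^2\alpha$, which is at most $2\lambda v\le1/2$.

The function $\log(\pi\theta/\sin\pi\theta)=-\sum_{i\ge1}\log(1-\theta^2/i^2)$ is a power series in $\theta^2$ with positive coefficients and no constant term. On $[0,1/2]$ it is therefore at most $4\log(\pi/2)\,\theta^2\le1.81\theta^2$.

Next, $\gamma$ is the Laplace transform of a $\{0,\log m\}$-valued variable with mean $\alpha$. Hoeffding's lemma gives $\log\gamma(\theta)\le-\theta\alpha+\theta^2(\log m)^2/8$. Together,

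$$
\log\Big(\frac{\pi\theta}{\sin\pi\theta}\gamma(\theta)\Big)\le-\lambda^2\alpha^2\Big(4-1.81\big(1-\tfrac25v^2\big)-\tfrac12v^2\Big)\le-2.19\,\lambda^2\alpha^2 .
$$

As $2.19>3\log2$, this proves (3). ∎

*Proof of Theorem 4.3.* Draw each clock when it is first needed. The encoders with and without the round index can be coupled to agree until an $n$-gram is sampled in a second round. If that never happens, the tickets of the whole text are the disjoint union of those of its blocks. This accounts for both occurrences of $\xi$. It remains to analyze the score with independent clocks in each round.

Let $\psi(z)=\min(1,kz)$, so that the score is $-\sum_w\log\psi(E_w)$. Put $M_\pm=\mathbb E\psi(E)^{\pm\theta}$ for $E\sim\mathrm{Exp}(1)$. By Chernoff's bound, the error is at most $M_-^T\,\mathbb E\prod_w\psi(E_w)^\theta$. Also,

$$
k\log(M_+M_-)\le k(M_++M_--2)\le\int_0^1(y^\theta+y^{-\theta}-2)\,dy=\frac{2\theta^2}{1-\theta^2}.\tag{6}
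$$

Condition on the transcript, which makes the rounds independent. In one round, Lemma A.1 gives

$$
\prod_{w\in A}\psi(E_w)^\theta\le\rho^\theta\prod_{w\in A}\psi(Z_w)^\theta,\qquad
\rho=\frac{\psi(e^{-\ell}\zeta)}{\psi(\zeta)}=\frac{1+\min\{a,(\tau-1)_+\}}{1+a},
$$

where $a=e^\ell-1$. The expectation of the upper bound is $M_+^k\,\widetilde{\mathbb E}\rho^\theta$. Here the tilde denotes the law under which the $Z_w$ are i.i.d. with density proportional to $\psi(z)^\theta e^{-z}$.

Under this law, $w^*$ is still uniform and independent of $\tau$. The density of $\tau$ has the form $\min(1,y)^\theta f(y)$, where $f$ is decreasing and $f(y)=f(1)e^{1-y}$ for $y\ge1$. The mass above $1$ is $f(1)$, and the mass below $1$ is at least $f(1)/2$. Hence $\widetilde{\mathbb P}(\tau>1)\le2/3$, and on this event $\tau-1$ is $\mathrm{Exp}(1)$. Using $1-e^{-a}\le2a/(2+a)\le3a/(3+a)$,

$$
\widetilde{\mathbb E}[\rho\mid w^*]\le\frac{1+\frac23(1-e^{-a})}{1+a}\le\frac3{2+e^\ell}\le\min\{e^{-\ell/3},\,3e^{-\ell}\}.
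$$

By Jensen's inequality, $\widetilde{\mathbb E}[\rho^\theta\mid w^*]$ is at most the $\theta$-th power of this bound. The winning tickets have the same law with or without the tilde. Multiplying over rounds, averaging over the transcript, and applying (5) and (6) finishes the proof. ∎

*Proof of Theorem 4.4.* We may assume $\eta<1$, since otherwise (4) is trivial. Condition on $(X,Y)$, and put $J_b=\lfloor h_b/\Lambda\rfloor$. Then $J_b\le t$ and $\mu_b(N_\sigma(X_b))\le g^{-J_b}$. We bound (2) from below by keeping only the term $J=J_b$ in each round.

Call level $j$ *crowded* if one of the other $g^j-1$ samples below the winner's level-$j$ node lies in $N_\sigma(X_b)$. Let $I_{bj}$ indicate this event, and put $R_b=\sum_{j\le J_b}I_{bj}$. All levels above a crowded level are crowded. Thus, for $1\le i\le J_b$, the event $R_b\ge i$ means that level $J_b-i+1$ is crowded. By Lemma A.2(a), it has probability at most $g^{1-i}$, and the $R_b$ are independent. Since $g\ge8$,

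$$
\mathbb Ee^{R_b}\le e+\sum_{i\ge2}e^ig^{1-i}=\frac e{1-e/g}\le1.52\,e.\tag{7}
$$

Let $F_{bj}$ indicate that at least one of the following happens at level $j$:

- $X_b$ and $Y_b$ have different sketches;
- an opponent at distance more than $\sigma$ from $X_b$ has the same sketch as $X_b$.

Condition further on the transcript and the earlier material. By Lemma A.2(b) and a union bound,

$$
\mathbb P(F_{bj}=1)\le r\varepsilon+g(1-\sigma)^r\le\frac{5\Lambda\varepsilon}{2\sigma}+\frac1g .
$$

Under the same conditioning, $\tau_{bj}$ is $\mathrm{Exp}(1)$ and independent of the sketch map, hence of $F_{bj}$. We have $\mathbb Ee^{F}\le e^{2\mathbb P(F=1)}$, $\mathbb E\max(1,\tau)=1+1/e$, and $2/g\le0.52/\Lambda$. With Jensen's inequality, these give

$$
\mathbb E\big[e^{F_{bj}}\max(1,\tau_{bj})^{1/\Lambda}\big]\le\exp\Big(\frac{5\Lambda\varepsilon}\sigma+\frac{0.84}\Lambda\Big).\tag{8}
$$

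If $I_{bj}=F_{bj}=0$, the winner is the only holder of its ticket, and the detector recovers that ticket. Then $U_{bj}\le W_{bj}=\tau_{bj}/g$. Otherwise we still have $U_{bj}\le1$. In both cases,

$$
\Big(1-\frac1\Lambda\Big)\log\frac1{U_{bj}}\ge\Lambda-1-\Lambda(I_{bj}+F_{bj})-\log\max(1,\tau_{bj}).
$$

Substituting into (2) yields

$$
p^{1/\Lambda}\le\prod_b\Big[2^{1/\Lambda}e^{R_b}\exp\Big(-J_b+J_b\frac{1+\log(2\Lambda)}\Lambda\Big)\prod_{j\le J_b}e^{F_{bj}}\max(1,\tau_{bj})^{1/\Lambda}\Big].
$$

The $R_b$ are functions of the transcript. Given the transcript, apply (8) to the pairs $(b,j)$ in reverse order, and then apply (7). Since $1+\log2+0.84<3$, round $b$ contributes at most

$$
2^{1/\Lambda}\cdot1.52\,e\cdot e^{-(1-\eta)J_b}\le e^{3-(1-\eta)h_b/\Lambda}.
$$

The last step uses $J_b\ge h_b/\Lambda-1$ and $1.52\sqrt2<e$. This proves (4).

The tail bound follows from Markov's inequality. By Theorem 4.1, an independent null $p$-value $p_0$ satisfies $\mathbb P(p_0\le p)\le\mathbb Ep\le\mathbb Ep^{1/\Lambda}$, which gives the AUC bound. ∎

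*Proof of Theorem 4.5.* Call a block $x$ *heavy* in round $b$ if $\mu_b(N_\varepsilon(x))\ge1/m$. If $X_b$ is heavy, the editor draws $Y_b$ from $\mu_b$ conditioned on $N_\varepsilon(X_b)$. Otherwise it sets $Y_b=X_b$. Take $h_b$ at radius $\varepsilon$, so that $e^{-h_b}$ equals $\mu_b(N_\varepsilon(X_b))$ in the first case and $1/m$ in the second.

Condition on the key $K$ and on all earlier rounds and edits. Let $q$ be the conditional law of $X_b$. A block must be sampled before it can be selected, so $q\le m\mu_b$. For every block $y$,

$$
\mathbb E\big[e^{-h_b}\mathbf 1\{Y_b=y\}\big]\le\sum_{x\text{ heavy}}q(x)\,\mu_b(y)+\frac{q(y)}m\le2\mu_b(y).
$$

In case (i), $\mu_b$ is fixed. In case (ii), $Y=X$. In both cases, then, $\mu_b$ is the model's law of the block following $Y_1,\dots,Y_{b-1}$. Iterating over the rounds gives, for every text $y$,

$$
\mathbb E\big[e^{-H_\varepsilon}\mathbf 1\{Y=y\}\mid K\big]\le2^B\mu(y),
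$$

where $\mu$ is the model's law on texts. Multiply by the detector's probability of accepting $(K,y)$, sum over $y$, and average over $K$. This gives

$$
\mathbb E\big[e^{-H_\varepsilon}\mathbf 1\{\text{accept}\}\big]\le2^B\,\mathrm{FPR}.
$$

Splitting according to whether $H_\varepsilon\le h$ proves the first claim.

For the second, $q\le m\mu_b$ gives $\mathbb P(X=x\mid K)\le m^B\mu(x)$. Hence $\mathrm{TPR}\le m^B\,\mathrm{FPR}$, which is the bound of Yossef et al. applied in each round. The area above the ROC curve is therefore at least $m^{-B}/2$. ∎

*Proof of Proposition 4.6.* (a) BW's encoder assigns the seed of each distinct $n$-gram to just one of the samples containing it, chosen at random. A sample left without seeds receives a fresh random one. Each sample gets a uniform score from its seeds, and if the samples are distinct, the highest score wins. There are at most $G=nV^n$ possible $n$-grams, including shortened ones. So at most $G$ samples per round have a score that depends on the key.

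Couple this encoder to an ideal one that replaces those scores by private uniforms. The ideal output has the model's law and is independent of the key. Along the ideal trajectory, the samples of a round are independent of the key, so each encoder's scores in that round are i.i.d. uniform. The encoders can disagree only if two samples coincide, or if one of them selects a sample whose score was replaced. The total probability of disagreement is thus at most

$$
B\big(m^2V^{-k}+2G/m\big)\to0 .
$$

The pair (key, output) is therefore asymptotically indistinguishable from an independent pair.

In our scheme, the winning ticket is independent of the losing samples given $X_b$. A losing sample can hold it only by containing its last token, which has probability at most $k/V$. Hence $\mathbb Ee^{-\ell_b}\le1/m+k/V\to0$, and Theorem 4.2(a) gives $\mathrm{AUC}\to1$.

(b) Let $\delta=m^{-1/2}$. The flat detector accepts when the clock $E$ of the observed sketch satisfies $1-e^{-E}\le\delta$. There are $2^r$ sketches, so its power is at most $2^r\delta$. The sketch survives the edit with probability $(1-\varepsilon)^r$. If it does not survive, Lemma A.1 bounds the acceptance probability by $\delta$. The power is thus at most

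$$
\min\{2^r\delta,\ \delta+(1-\varepsilon)^r\},
$$

which tends to $0$ uniformly in $r$.

For the recursive scheme, take $\sigma=1/4$. By Hoeffding's inequality, every ball of this radius has probability at most $e^{-k/8}\le1/m$, so $H_\sigma=\log m$. Fix $g$ large, and then $\varepsilon$ small, so that $\eta\le1/4$. By Theorem 4.4, the power is at least $1-e^3m^{-1/(4\Lambda)}$, which tends to $1$. ∎
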